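# Robust MIMO Precoding for Schatten-Norm Uncertainty: A Determinant Inequality and the Compound Capacity of Large Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the worst-case mutual information of a multi-input multi-output (MIMO) Gaussian channel whose error $\boldsymbol\Delta$ around an arbitrary nominal channel is bounded in norm. For the spectral norm this problem reduces to parallel scalar channels, and it has been asked which other unitarily invariant norms allow the same reduction. We show that none does in general. Our main result is that the reduction becomes exact for every Schatten norm, $1\le p<\infty$, once the constraint is replaced by the penalty $\lambda\|\boldsymbol\Delta\|_{\sigma p}^p$. This holds in every dimension and for every power allocation over the nominal eigenmodes. It yields a waterfilling-type precoder that is exactly optimal when the error is random with a bounded $p$th moment. For a Schatten ball, the same precoder is within $O(1/r)$ nats of the compound capacity, where $r$ is the number of eigenmodes, provided that the power, the error budget $\varepsilon^p$ and its margin below the budget that cancels the channel all scale linearly in $r$. For $p>1$ we also find the capacity exactly, at every power, when the radius is at most $1-1/p$ times the smallest nonzero nominal singular value.**

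***Index Terms*—Compound capacity, determinant inequality, imperfect CSIT, maximin, MIMO, Schatten norm, waterfilling, worst-case robustness.**

## I. Introduction

A MIMO transmitter usually knows its channel only up to an error. In the worst-case approach the error is confined to an uncertainty set, and the precoder is chosen to maximize the performance that can be guaranteed over this set. When performance is measured by mutual information, the maximin value is the compound capacity [1], the largest rate that one code can sustain on all channels in the set.

The theory is well developed for a simpler criterion, the received signal-to-noise ratio (SNR), which approximates mutual information at low power [2]–[4]. Wang, Bengtsson, Ottersten and Palomar [4] showed that eigenmode transmission is optimal for unitarily invariant convex sets. For every Schatten ball they diagonalized the worst error as well and found the precoder in closed form. Their argument uses the convexity of the SNR in the error. Mutual information lacks this convexity.

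For the capacity itself, isotropic sets were treated in [5]. The spectral-norm ball was studied by Loyka and Charalambous [6] and solved in general by Sun, Koksal and Shroff [7]; see also [8]. The key step in [7] is a determinant inequality which says that the worst error against a diagonal precoder is diagonal. The authors of [7] observed that this fails for the Frobenius norm, and left the other unitarily invariant norms open. Schatten-norm error models have also been used in cognitive radio precoding [9]. We know of no published counterpart, for the capacity, of the solution of [4] across the Schatten family.

This paper makes three contributions.

First, we prove a determinant inequality for all Schatten norms with $1\le p<\infty$ (Theorem 1). If the error is charged the price $\lambda\|\boldsymbol\Delta\|_{\sigma p}^p$, then the nonconvex matrix minimization against any diagonal precoder splits exactly into scalar minimizations.

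Second, we derive a robust precoder from a concave program in $r+1$ real variables. It solves the moment-constrained problem exactly (Theorem 2). On the Schatten ball it always comes within the rate of one eigenmode of the capacity. Under the proportional scaling (12), its total loss is $O(1/r)$, while the capacity grows linearly in $r$ (Theorem 3). For $p>1$ and radii up to $1-1/p$ times the smallest nonzero singular value, we obtain the exact capacity in every dimension (Theorem 4). For larger radii and fixed dimension we obtain, in general, only the bounds of Theorem 3.

Third, we answer the question of [7] (Theorem 5). For every unitarily invariant norm that is not a multiple of the spectral norm, restricting attention to diagonal errors can overestimate the capacity by almost one bit. For a suitable family of norms the overestimate grows linearly in $r$. Thus Theorem 3 does not extend to all unitarily invariant convex sets.

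Section II states the problem. Section III proves the determinant inequality, Section IV derives the precoders, and Section V treats general unitarily invariant norms. Section VI concludes.

*Notation:* Boldface letters denote matrices and vectors, $\mathbf e_j$ is the $j$th unit vector, and logarithms are natural. The Schatten norm $\|\mathbf A\|_{\sigma p}$ is the $\ell_p$ norm of the decreasingly ordered vector $\boldsymbol\sigma(\mathbf A)$ of singular values.

## II. Problem Statement

### A. System Model

Consider $\mathbf y=(\hat{\mathbf H}-\boldsymbol\Delta)\mathbf x+\mathbf n$, where $\hat{\mathbf H}\in\mathbb C^{M\times N}$ is the nominal channel, $\boldsymbol\Delta$ is the error, and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The receiver knows the actual channel. The transmit covariance lies in $\mathcal Q=\{\mathbf Q\succeq\mathbf 0:\operatorname{Tr}\mathbf Q\le P\}$, with $P>0$, and the mutual information is

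$$I(\mathbf Q,\boldsymbol\Delta)=\log\det\big(\mathbf I+(\hat{\mathbf H}-\boldsymbol\Delta)\mathbf Q(\hat{\mathbf H}-\boldsymbol\Delta)^H\big).$$

The compound capacity of an uncertainty set $\mathcal E$ is

$$C=\max_{\mathbf Q\in\mathcal Q}\min_{\boldsymbol\Delta\in\mathcal E}I(\mathbf Q,\boldsymbol\Delta).\tag{1}$$

All our models are unitarily invariant. We therefore work in the singular bases of $\hat{\mathbf H}$ and take it to be diagonal, with entries $\gamma_1\ge\dots\ge\gamma_r\ge0$, where $r=\min\{M,N\}$. A diagonal $\mathbf Q$ then means eigenmode transmission.

Let $C_d\ge C$ be the value of (1) when only diagonal errors in $\mathcal E$ are allowed. For a diagonal error with entries $\delta_j$, Hadamard's inequality gives

$$I(\mathbf Q,\boldsymbol\Delta)\le\sum_{j=1}^r\log\big(1+[\mathbf Q]_{jj}|\gamma_j-\delta_j|^2\big),\tag{2}$$

with equality for diagonal $\mathbf Q$. Hence $C_d$ is the compound capacity of parallel scalar channels.

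### B. Channel Uncertainty Models

*1) Schatten Balls:* $\mathcal E_{\sigma p}=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_{\sigma p}\le\varepsilon\}$, with $1\le p<\infty$. The cases $p=1$ and $p=2$ give the nuclear and Frobenius norms.

*2) Moment Constraints:* The error is random, and its law is unknown apart from the bound $E\|\boldsymbol\Delta\|_{\sigma p}^p\le\varepsilon^p$. The payoff is $E\,I(\mathbf Q,\boldsymbol\Delta)$.

*3) General Norm Balls:* $\mathcal E$ is a ball of an arbitrary unitarily invariant norm.

In the first two models we assume $0<\varepsilon<\|\hat{\mathbf H}\|_{\sigma p}$. At larger radii the value is zero.

We use three standard facts [10]. Passing to a submatrix does not increase a Schatten norm. For a square matrix and any orthonormal basis $\{\mathbf v_a\}$,

$$\sum_a|\mathbf v_a^H\boldsymbol\Delta\mathbf v_a|^p\le\|\boldsymbol\Delta\|_{\sigma p}^p.\tag{3}$$

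Finally, Mirsky's inequality states that $\|\boldsymbol\sigma(\mathbf A)-\boldsymbol\sigma(\mathbf B)\|_p\le\|\mathbf A-\mathbf B\|_{\sigma p}$.

## III. Determinant Inequality for Schatten Norms

### A. Main Result

Define

$$\varphi_\lambda(\gamma,q)=\min_{0\le\delta\le\gamma}\big\{\log(1+q(\gamma-\delta)^2)+\lambda\delta^p\big\}.\tag{4}$$

**Theorem 1:** Let $1\le p<\infty$, $\lambda\ge0$, and $\mathbf Q=\operatorname{diag}(q_1,\dots,q_r,0,\dots,0)\succeq\mathbf 0$. Then

$$\min_{\boldsymbol\Delta\in\mathbb C^{M\times N}}\big\{I(\mathbf Q,\boldsymbol\Delta)+\lambda\|\boldsymbol\Delta\|_{\sigma p}^p\big\}=\sum_{j=1}^r\varphi_\lambda(\gamma_j,q_j).\tag{5}$$

No ordering of the $q_j$ is assumed. A diagonal error attains the right side, so only the lower bound needs proof.

Deleting rows or columns of the channel does not increase $I$ when $\mathbf Q$ is diagonal, so we may take $M=N=r$. For fixed $\boldsymbol\Delta$, both sides of the desired inequality are continuous in all parameters. We may therefore assume $p>1$ and $\lambda,\gamma_j,q_j>0$.

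Represent mode $j$ by the point $z_j=(\gamma_j,n_j)$, where $n_j=1/q_j$. With $\mathbf H=\operatorname{diag}(\gamma_j)-\boldsymbol\Delta$, put

$$F(z_1,\dots,z_r)=\det\big(\operatorname{diag}(n_j)+\mathbf H^H\mathbf H\big).$$

For $z=(\gamma,n)$, put

$$\psi(\delta;z)=\log\big(n+(\gamma-\delta)^2\big)+\lambda\delta^p,\qquad f(z)=\min_{\delta\ge0}\psi(\delta;z).$$

After cancelling $\sum_j\log n_j$, the inequality to be proved is

$$G\triangleq\log F+\lambda\|\boldsymbol\Delta\|_{\sigma p}^p-\sum_jf(z_j)\ge0.\tag{6}$$

We will move each mode, without increasing $G$, to a point where its scalar problem has two minimizers. The function $f$ is not concave, but it satisfies Jensen's inequality for such points.

### B. Moving One Mode

Given $z=(\gamma,n)$ and $0\le\delta<\gamma$, let $h=\gamma-\delta$ and $m=n+h^2$. Define the arc

$$z(\tau)=(\delta+\tau h,\ \tau m-\tau^2h^2),\qquad1\le\tau<m/h^2.\tag{7}$$

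Along this arc, $\psi(\delta;z(\tau))=\psi(\delta;z)+\log\tau$, and $\partial\psi/\partial\delta$ at the given $\delta$ is constant. The arcs play the role of characteristics in Hamilton–Jacobi theory.

**Lemma 1:** Fix $\boldsymbol\Delta$ and all modes but the $j$th. If $z_j$ moves along (7), then $F/\tau$ is nonincreasing in $\tau$.

*Proof:* Let $\mathbf c$ be column $j$ of $\mathbf H$, let $\mathbf H_0$ consist of the other columns, and let $\mathbf D_0=\operatorname{diag}(n_i)_{i\ne j}$. The Schur complement gives

$$F=F_0\,(n_j+\mathbf c^H\mathbf S\mathbf c),\qquad\mathbf S=(\mathbf I+\mathbf H_0\mathbf D_0^{-1}\mathbf H_0^H)^{-1}.$$

Here $F_0>0$ and $\mathbf S$ do not depend on $z_j$, and $\mathbf 0\prec\mathbf S\preceq\mathbf I$. On the arc, $\mathbf c=\tau h\mathbf e_j+\mathbf d$ with $\mathbf d=\delta\mathbf e_j-\boldsymbol\Delta\mathbf e_j$. Thus

$$\frac F{F_0\tau}=m-\tau h^2(1-[\mathbf S]_{jj})+2h\operatorname{Re}(\mathbf e_j^H\mathbf S\mathbf d)+\frac{\mathbf d^H\mathbf S\mathbf d}\tau,$$

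which is nonincreasing. ∎

### C. The Tie Curve

Let $\Gamma$ be the set of $z\in(0,\infty)^2$ at which $\psi(\cdot\,;z)$ has more than one minimizer.

**Proposition 1:** Let $1<p<\infty$ and $\lambda>0$.

1. The function $\psi(\cdot\,;z)$ has at most two minimizers. For almost every $z$, if $\delta$ is a minimizer at $z$, the arc (7) reaches a point of $\Gamma$ at which $\delta$ is still a minimizer.
2. For $z_1,\dots,z_r\in\Gamma$ and weights $\theta_j\ge0$ with sum one,

$$f\Big(\sum_j\theta_jz_j\Big)\ge\sum_j\theta_jf(z_j).\tag{8}$$

*Proof:* See Appendices A–C. ∎

*Proof of Theorem 1:* By continuity we may assume that part 1 applies to every $z_j$. Move the modes to $\Gamma$ one at a time. Each move increases $f(z_j)$ by exactly $\log\tau$ and, by Lemma 1, increases $\log F$ by at most $\log\tau$. It therefore suffices to prove (6) when all $z_j\in\Gamma$.

Let $\{\mathbf v_a\}$ be an orthonormal eigenbasis of $\operatorname{diag}(n_j)+\mathbf H^H\mathbf H$. The numbers $\theta_{aj}=|\mathbf e_j^H\mathbf v_a|^2$ form a doubly stochastic matrix. Put

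$$(\bar\gamma_a,\bar n_a)=\sum_j\theta_{aj}z_j,\qquad d_a=|\mathbf v_a^H\boldsymbol\Delta\mathbf v_a|.$$

The $a$th eigenvalue is

$$\bar n_a+\|\mathbf H\mathbf v_a\|^2\ge\bar n_a+|\mathbf v_a^H\mathbf H\mathbf v_a|^2\ge\bar n_a+(\bar\gamma_a-d_a)^2.$$

Using (3) and then (8),

$$\log F+\lambda\|\boldsymbol\Delta\|_{\sigma p}^p\ge\sum_af(\bar\gamma_a,\bar n_a)\ge\sum_{a,j}\theta_{aj}f(z_j)=\sum_jf(z_j).\qquad∎$$

## IV. Robust Precoder for Schatten-Norm Uncertainty

### A. Waterfilling Solution for Moment Constraints

Let $\mathcal P=\{\mathbf q\in\mathbb R^r:\mathbf q\ge\mathbf 0,\ \sum_jq_j\le P\}$, and define

$$C^\star=\max_{\mathbf q\in\mathcal P,\ \lambda\ge0}\ \sum_{j=1}^r\varphi_\lambda(\gamma_j,q_j)-\lambda\varepsilon^p.\tag{9}$$

The objective is jointly concave in $(\mathbf q,\lambda)$, because (4) is a minimum of concave functions.

**Theorem 2:** Let $1\le p<\infty$ and $0<\varepsilon<\|\hat{\mathbf H}\|_{\sigma p}$. Problem (9) has a solution $(\mathbf q^\star,\lambda^\star)$, and $\lambda^\star>0$. Let $\mathbf Q^\star=\operatorname{diag}(\mathbf q^\star,\mathbf 0)$. There is a random diagonal error $\boldsymbol\Delta^\star$, with entries $\delta_j$ and residual gains $h_j=\gamma_j-\delta_j$, such that:

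1. Each $\delta_j$ takes at most two values, each a minimizer in (4) for $(\gamma_j,q_j^\star,\lambda^\star)$, and $\sum_jE\delta_j^p=\varepsilon^p$.
2. We have $\sum_jq_j^\star=P$ and, for some $\nu>0$,

$$E\frac{h_j^2}{1+q_j^\star h_j^2}\le\nu,\quad\text{with equality if }q_j^\star>0.\tag{10}$$

3. For every $\mathbf Q\in\mathcal Q$ and every random matrix with $E\|\boldsymbol\Delta\|_{\sigma p}^p\le\varepsilon^p$,

$$E\,I(\mathbf Q,\boldsymbol\Delta^\star)\le C^\star\le E\,I(\mathbf Q^\star,\boldsymbol\Delta).\tag{11}$$

*Proof:* Consider the game with payoff $E\sum_j\log(1+q_jh_j^2)$. One player chooses $\mathbf q\in\mathcal P$. The other chooses a law on $\prod_j[0,\gamma_j]$ with $\sum_jE\delta_j^p\le\varepsilon^p$. Both strategy sets are compact and convex, and the payoff is continuous, concave in $\mathbf q$ and linear in the law. The minimax theorem [11] gives a saddle point.

The zero error is strictly feasible. For fixed $\mathbf q$, Lagrange duality therefore identifies the inner minimum with the maximum over $\lambda$ in (9), which is attained. So the game has value $C^\star$, and $\mathbf q^\star$ is an optimal strategy. Uniform power guarantees a positive payoff, so $C^\star>0$ and hence $\lambda^\star>0$.

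Let $\boldsymbol\Delta^\star$ have an optimal law. Then

$$C^\star=E\sum_j\log(1+q_j^\star h_j^2)\ge E\sum_j\big[\log(1+q_j^\star h_j^2)+\lambda^\star\delta_j^p\big]-\lambda^\star\varepsilon^p\ge C^\star.$$

Equality throughout shows that the budget is exhausted and that each $\delta_j$ is a minimizer almost surely. If $q_j^\star\gamma_j=0$, the only minimizer is zero. Otherwise there are at most two: for $p>1$ by Proposition 1, and for $p=1$ because the stationarity equation is quadratic. This proves part 1.

Part 2 is the optimality condition for $\mathbf q^\star$ against this law. The left inequality in (11) follows from (2). The right one follows by taking expectations in Theorem 1. ∎

Given $\lambda^\star$ and $\nu$, each $q_j^\star$ maximizes the concave scalar function $\varphi_{\lambda^\star}(\gamma_j,q)-\nu q$. If $\delta_j$ takes one value, (10) is the usual rule $q_j^\star=(1/\nu-1/h_j^2)_+$. If it takes two, we call the mode *tied*. Its power is then the one at which a small error and a large error are equally attractive to the adversary.

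### B. Compound Capacity of Schatten Balls

**Theorem 3:** Let $\mathcal E=\mathcal E_{\sigma p}$, under the assumptions of Theorem 2.

1. The precoder $\mathbf Q^\star$ achieves at least $C^\star$ for every error in the ball, and
$$C^\star\le C\le C_d\le C^\star+\log(1+P\gamma_1^2).$$
If no mode is tied, then $C=C^\star$.
2. Normalize $\gamma_1=1$, and suppose that for some $a>0$

$$ar\le P\le r/a,\qquad ar\le\varepsilon^p\le\sum_j\gamma_j^p-ar.\tag{12}$$

Then there is a constant $A$, depending only on $a$ and $p$, such that

$$r/A\le C^\star\le C\le C_d\le C^\star+A/r.\tag{13}$$

*Proof:* The rate guarantee is (11) for a deterministic error. If no mode is tied, $\boldsymbol\Delta^\star$ is deterministic and lies in the ball, so (11) gives $C=C^\star$. The remaining bounds are proved in Appendix D. ∎

The gap in (13) refers to the total rate, so the relative error is $O(r^{-2})$. The nominal channel is arbitrary, subject to (12).

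### C. Exact Capacity for Moderate Errors

At high power, a random error can exploit its moment budget by occasionally cancelling a whole mode. An error in a small ball cannot, so $C^\star$ is then conservative. In this regime Lemma 1 gives the exact answer.

**Theorem 4:** Let $\mathcal E=\mathcal E_{\sigma p}$ with $1<p<\infty$ and $0<\varepsilon\le(1-1/p)\gamma_{\min}$, where $\gamma_{\min}$ is the smallest nonzero singular value of $\hat{\mathbf H}$. For every $P>0$, problem (1) has a saddle point with diagonal $\mathbf Q$ and $\boldsymbol\Delta$, and

$$C=\max_{\mathbf q\in\mathcal P}\ \min_{\mathbf t\ge\mathbf 0,\ \sum t_j\le\varepsilon^p}\ \sum_{j:\gamma_j>0}\log\big(1+q_j(\gamma_j-t_j^{1/p})^2\big).\tag{14}$$

The objective in (14) is concave in $\mathbf q$ and convex in $\mathbf t$.

*Proof:* For $n\ge0$, write $\delta=t^{1/p}$, $h=\gamma-\delta$ and $m=n+h^2$. The derivative of $\log m$ in $t$ is $-2h/(pm\delta^{p-1})$. Moreover,

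$$\frac d{d\delta}\log\frac h{m\delta^{p-1}}=-\frac1h+\frac{2h}m-\frac{p-1}\delta\le\frac1h-\frac{p-1}\delta\le0$$

for $\delta\le(1-1/p)\gamma$. So $\log m$ is convex in $t$ on this range, and (14) has a saddle point $(\mathbf q,\mathbf t)$. Put $\delta_j=t_j^{1/p}$. By (2), it remains to show that this diagonal error is worst among all errors in the ball.

Delete all rows and columns except those of the modes with $q_j>0$. For these modes, optimality of $\mathbf t$ says that $\delta_j>0$, that $\sum_j\delta_j^p=\varepsilon^p$, and that $h_j/(m_j\delta_j^{p-1})$ does not depend on $j$.

Move every mode to the end of its arc (7). It arrives at $(\zeta_j,0)$, where $\zeta_j=\delta_j+m_j/h_j\ge\gamma_j$. Lemma 1, continuity and Mirsky's inequality give

$$\frac F{\prod_jm_j}\ge\frac{|\det(\operatorname{diag}(\zeta_j)-\boldsymbol\Delta)|^2}{\prod_j(\zeta_j-\delta_j)^2}\ge\min_{\mathbf d\ge\mathbf 0,\ \|\mathbf d\|_p\le\varepsilon}\ \prod_j\frac{(\zeta_j-d_j)^2}{(\zeta_j-\delta_j)^2}.$$

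The logarithm of the last product is convex in the variables $d_j^p$, by the case $n=0$ above. Since $1/(\zeta_j-\delta_j)=h_j/m_j$, the point $\mathbf d=\boldsymbol\delta$ satisfies its optimality conditions. The minimum is therefore one, and $F\ge\prod_jm_j$, as required. ∎

## V. General Unitarily Invariant Norms

For spectral-norm balls, $C=C_d$ always holds [7]. This property characterizes the spectral norm.

**Theorem 5:** Let $0<c<\log2$.

1. Let $\mathcal E$ be a ball of positive radius in a unitarily invariant norm on $\mathbb C^{M\times N}$ that is not a multiple of the spectral norm. There are $\hat{\mathbf H}$ and $P$ with $C\le C_d-c$. In particular, there is a diagonal precoder against which no diagonal error is worst.
2. Let $M=N=2\ell$ and $\mathcal E=\{\boldsymbol\Delta:\|\boldsymbol\Delta\|_{\sigma\infty}\le1,\ \|\boldsymbol\Delta\|_{\sigma1}\le\ell\}$. There are $\eta\in(0,1)$ and $P_0>0$, independent of $\ell$, such that $C\le C_d-c\ell$ when $P=\ell P_0$ and $\hat{\mathbf H}$ has singular values $1+\eta$ and $1-\eta$, each $\ell$ times.

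*Proof:* See Appendix E. ∎

In these examples the adversary cannot cancel a strong mode by itself, but can almost cancel a mixture of that mode with a weak one. The transmitter does not know the sign of the mixture and loses half its power. Part 2 shows that this loss can accumulate over many pairs of modes. Theorem 3 shows that it cannot do so on a Schatten ball under (12).

## VI. Conclusion

For every finite Schatten exponent, the penalized worst-case mutual information of a diagonal precoder separates exactly over the nominal eigenmodes. This solves the moment-constrained design and determines the compound capacity of Schatten balls up to $O(1/r)$ under proportional scaling. For $p>1$ and moderate errors, the capacity is determined exactly. Under a hard constraint, only the spectral norm always permits a reduction to diagonal errors. An exact formula covering all exponents, radii and finite dimensions is not obtained here, and by Theorem 5 it must account for errors that mix eigenmodes.

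## Appendix

### A. Proof of Proposition 1, Part 1

Let $U(\delta)=2/(\lambda p\delta^{p-1})$, and let $V$ be its inverse function. Since $V$ is a positive multiple of a negative power, $V'<0$, $V''>0$ and $V'''<0$.

Every minimizer $\delta$ lies in $(0,\gamma)$. We call $h=\gamma-\delta$ an *optimal gain* at $z$. The derivative of $\psi$ with respect to $h$ has the sign of $K_\gamma(h)-n$, where

$$K_\gamma(h)=hU(\gamma-h)-h^2.$$

Thus every optimal gain satisfies

$$U(\gamma-h)=h+n/h,\qquad\text{that is,}\qquad\gamma=h+V(h+n/h).\tag{15}$$

For $h<\tilde h$, the value of $\log(n+h^2)+\lambda|\gamma-h|^p$ at $\tilde h$ minus its value at $h$ is strictly decreasing in both $n$ and $\gamma$. This gives the following property.

**(M)** If either coordinate of $z$ increases, every new optimal gain is at least as large as every old one.

The set of optimal gains also has a closed graph. For fixed $\gamma$, optimal gains tend to $0$ as $n\to0$ and to $\gamma$ as $n\to\infty$. For fixed $n$, they tend to $0$ as $\gamma\to0$ and to infinity as $\gamma\to\infty$. The last claim follows from $\lambda\delta^p\le\log(1+\gamma^2/n)$.

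The derivative

$$K_\gamma'(h)=U(\gamma-h)+h|U'(\gamma-h)|-2h$$

is strictly convex in $h$, is positive at $h=0$, and tends to infinity as $h\to\gamma$. Its minimum is continuous and strictly decreasing in $\gamma$, positive for small $\gamma$ and negative for large $\gamma$. Let $\gamma_c$ be the value at which this minimum is zero.

If $\gamma\le\gamma_c$, then $K_\gamma$ is strictly increasing and the optimal gain is unique. It is nondegenerate, meaning $K_\gamma'(h)>0$, except at one point $z_c$ with $\gamma=\gamma_c$. Let $\delta_c$ be the minimizer at that point.

If $\gamma>\gamma_c$, the set $\{h:K_\gamma'(h)\le0\}$ is a compact interval containing no local minimizer. There is at most one stationary point on each side of it. By the limits above, the closed graph and (M), exactly one value $n=n(\gamma)$ has optimal gains on both sides. Denote them by $h_1(\gamma)>h_2(\gamma)$.

Both are nondegenerate, and they are the only local minimizers. With $m_i=n+h_i^2$, the difference of their values has $n$-derivative $1/m_1-1/m_2\ne0$. The implicit function theorem shows that $n,h_1,h_2$ are smooth in $\gamma$, and

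$$\Gamma=\{(\gamma,n(\gamma)):\gamma>\gamma_c\}.$$

Now let $\delta\ne\delta_c$ be a minimizer at $z$. This excludes only points on the curve $n=K_\gamma(\gamma-\delta_c)$, which has measure zero. Along (7), $\delta$ remains stationary. At the end of the arc $n\to0$, so $f\to-\infty$, whereas $\psi(\delta;z(\tau))$ stays bounded. Hence there is a last point of the arc at which $\delta$ is a minimizer.

At this point $\delta$ is nondegenerate. If it were also the unique minimizer, then at nearby points the minimizer would be the unique stationary point close to $\delta$. On the arc, that point is $\delta$ itself, a contradiction. The last point therefore lies in $\Gamma$. ∎

### B. Two Inequalities Along the Tie Curve

Primes on $n,h_1,h_2$ denote derivatives in $\gamma$ along $\Gamma$. Put

$$s=h_1+h_2,\qquad w=h_1-h_2,\qquad\delta_i=\gamma-h_i,\qquad U_i=U(\delta_i).$$

By (15), $m_i=h_iU_i$ and

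$$U_1-U_2=w\,\frac{h_1h_2-n}{h_1h_2}>0.$$

Differentiating the two equal minimum values gives

$$\frac d{d\gamma}f(\gamma,n(\gamma))=\frac{n'+2h_1}{m_1}=\frac{n'+2h_2}{m_2}=\frac2s,\qquad n'=-\frac{2(h_1h_2-n)}s<0.\tag{16}$$

**Lemma 2:** Along $\Gamma$, we have $n'+wh_1'>0$ and $n'-wh_2'>0$.

*Proof:* Define

$$J_i=1-|V'(U_i)|\Big(1-\frac n{h_i^2}\Big),\qquad R_i=|V'(U_i)|\frac{h_1h_2-n}{h_i^2},\qquad X=\frac w{|n'|}.$$

We have $J_i=|V'(U_i)|K_\gamma'(h_i)/h_i>0$. Differentiating (15) gives $J_ih_i'=1+|V'(U_i)|n'/h_i$. Consequently,

$$J_1(n'+wh_1')=|n'|(R_1-1+X),\qquad J_2(n'-wh_2')=|n'|(R_2-1-X).$$

It suffices to prove

$$1-R_1<X<R_2-1.\tag{17}$$

*Parametrization.* Define $\alpha,\beta,u>0$ by

$$h_{1,2}=h_0e^{\pm\alpha},\qquad U_{1,2}=U_0e^{\pm\beta},\qquad\delta_{1,2}=\delta_0e^{\mp u}.$$

Then $\beta=(p-1)u$. The identities $\delta_2-\delta_1=w$ and $m_1-m_2=h_1^2-h_2^2$ become

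$$\delta_0\sinh u=h_0\sinh\alpha,\qquad U_0\sinh(\alpha+\beta)=h_0\sinh2\alpha.\tag{18}$$

Using these and $|V'(U_i)|=\delta_i/((p-1)U_i)$, we obtain

$$X=\sinh\alpha\cosh\alpha+\sinh^2\!\alpha\,\coth\beta,$$

$$R_1=e^{-2\alpha}\,\frac{1-e^{-2\beta}}{2\beta}\,\frac{2u}{e^{2u}-1},\qquad R_2=e^{2\alpha}\,\frac{e^{2\beta}-1}{2\beta}\,\frac{2u}{1-e^{-2u}}.$$

The equality of the two minima reads

$$\log\frac{m_1}{m_2}=\frac2p\Big(\frac{\delta_2}{U_2}-\frac{\delta_1}{U_1}\Big).$$

By (18) and $1/p=u/(u+\beta)$, this is

$$\cosh\alpha\,\frac{\alpha+\beta}{\sinh(\alpha+\beta)}=\frac u{\sinh u}\,\frac{\sinh(u+\beta)}{u+\beta}.$$

Let $L(y)=\coth y-1/y$, the derivative of $\log(\sinh y/y)$. Taking logarithms gives

$$\log(\alpha\coth\alpha)=\int_0^\beta[L(u+x)+L(\alpha+x)]\,dx.\tag{19}$$

*Elementary bounds.* The expansion $L(y)=\sum_{k\ge1}2y/(y^2+k^2\pi^2)$ gives $L'\le1/3$. Hence $L(y)\le y/3$ and $y\coth y\le1+y^2/3$.

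We also have $L(y)\ge y/(3+y)$. Indeed, $(3+y)(y\cosh y-\sinh y)-y^2\sinh y$ vanishes at zero, and its derivative is

$$ye^y-\sinh y-y^2e^{-y}\ge y\sinh y-y^2e^{-y}\ge0.$$

*Upper bound in (17).* Let $T=\tanh\alpha$. The series $\alpha/T=\sum_{k\ge0}T^{2k}/(2k+1)$ gives

$$e^{T^2/3}\le\frac\alpha T\le1+\frac{T^2}{3(1-T^2)}.$$

The second inequality implies $3L(\alpha)\le3T/(3-2T^2)\le T+2T^2$. The first, together with (19) and $L'\le1/3$, then implies

$$T^2\le\beta(u+\beta+T+2T^2).$$

Therefore

$$\begin{aligned}\frac{1+X}{\cosh^2\alpha}&=1-T^2+T+T^2\coth\beta\\&\le1-T^2+T+\Big(1+\frac{\beta^2}3\Big)(u+\beta+T+2T^2)\\&=(1+T)^2+\beta+\frac{\beta^2}3(T+2T^2)+\frac{\beta^3}3+u\Big(1+\frac{\beta^2}3\Big)\\&\le(1+T)^2\Big(1+\beta+\frac{2\beta^2}3+\frac{\beta^3}3\Big)(1+u)<\frac{R_2}{\cosh^2\alpha}.\end{aligned}$$

The last step uses $e^\alpha=(1+T)\cosh\alpha$, the exponential series, and $2u/(1-e^{-2u})>1+u$.

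*Lower bound in (17).* Put

$$W(y)=\frac{2y}{e^{2y}-1}=e^{-y}\frac y{\sinh y}=1-y+yL(y).$$

The bound $L(y)\ge y/(3+y)$ says that $3L\ge1-W$. Also, $W(y+x)\le e^{-x}W(y)$ for $x\ge0$, and $W(\alpha)\le e^{-\alpha}$. Let $\kappa=\beta^{-1}\int_0^\beta e^{-x}dx$. By (19),

$$\begin{aligned}X&>\alpha+\frac{\alpha^2}\beta\ge\alpha+\frac3\beta\log(\alpha\coth\alpha)\\&\ge(1-e^{-\alpha})+(1-\kappa W(u))+(1-\kappa e^{-\alpha})\\&\ge1-e^{-2\alpha}\kappa^2W(u).\end{aligned}$$

The last step uses $1-abc\le(1-a)+(1-b)+(1-c)$ on $[0,1]^3$. By Cauchy–Schwarz, $\kappa^2\le(1-e^{-2\beta})/(2\beta)$. Hence $X>1-R_1$. ∎

### C. Proof of Proposition 1, Part 2

For $x>\gamma_c$, let $Z(x)=(x,n(x))\in\Gamma$, and define

$$\Pi_x(h)=n(x)+(h_1(x)-h)(h-h_2(x)).$$

*Step 1: Nesting.* Since $n'<0$, Lemma 2 shows that $h_1$ increases and $h_2$ decreases. The function $\partial_x\Pi_x(h)$ is affine in $h$. Its values at $h_1$ and $h_2$ are the two positive quantities in Lemma 2, so it is positive on $[h_2(x),h_1(x)]$. Integrating in $x$ gives

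$$\Pi_x(h_i(\gamma))>n(\gamma),\qquad\gamma_c<\gamma<x,\quad i=1,2.\tag{20}$$

*Step 2: A convex region.* Fix $x$, and abbreviate the quantities at $Z(x)$ by $n,h_1,h_2,s$. For $h\in[h_2,h_1]$, put

$$b(h)=h+V\Big(h+\frac{\Pi_x(h)}h\Big)=h+V(\omega(h)),\qquad\omega(h)=s-\frac{h_1h_2-n}h.$$

For $n\le y\le y_{\max}\triangleq\max\Pi_x$, the roots of $\Pi_x(h)=y$ are $h_\pm(y)=s/2\pm\sqrt{y_{\max}-y}$. Define

$$\Omega_x=\{(\gamma,y):n\le y\le y_{\max},\ b(h_-(y))\le\gamma\le b(h_+(y))\}.$$

Since $\omega'>0$, $\omega''<0$ and $\omega'''>0$,

$$b'''=V'''\omega'^3+3V''\omega'\omega''+V'\omega'''<0.$$

Thus $b'$ is concave. Its mean over $[h_2,h_1]$ is zero, because $b(h_1)=b(h_2)=x$. Hence $b'(s/2)\ge0$. Writing $h=s/2+\xi$, concavity gives $b'(h)-\xi b''(h)\ge b'(s/2)\ge0$. Now

$$\frac{d^2}{dy^2}b(h_\pm(y))=\frac{\xi b''(h)-b'(h)}{4\xi^3},\qquad\xi=\pm\sqrt{y_{\max}-y}.$$

The right boundary of $\Omega_x$ is therefore concave in $y$, and the left boundary is convex. So $\Omega_x$ is convex.

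*Step 3: Optimal gains in the region.* We claim that:

- $Z(\gamma)\in\Omega_x$ whenever $\gamma_c<\gamma\le x$;
- every $(\gamma,y)\in\Omega_x$ has an optimal gain $h$ with $y\le\Pi_x(h)$.

At level $y=n$ the region consists of $Z(x)$ alone, and both claims are immediate. Fix $y\in(n,y_{\max}]$ and let $\gamma$ range over $(0,\infty)$. By (M), the closed graph and the limits in Appendix A, the optimal gains at $(\gamma,y)$ cover $(0,\infty)$, except for a possible gap $(h_2(\gamma),h_1(\gamma))$ at a point with $n(\gamma)=y$.

Such a point has $\gamma<x$, because $n(\cdot)$ is decreasing. By (20), its gap lies strictly between $h_-(y)$ and $h_+(y)$. Hence each $h_\pm(y)$ is an optimal gain for some $\gamma$, which by (15) equals $b(h_\pm(y))$.

Property (M) now shows that every point of $\Omega_x$ at level $y$ has an optimal gain in $[h_-(y),h_+(y)]$. This is the second claim. For $\gamma<x$, (20) gives $n(\gamma)<y_{\max}$ and places both optimal gains at $Z(\gamma)$ strictly between $h_\pm(n(\gamma))$. So (M) gives the first claim as well.

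*Step 4: Jensen's inequality.* Let $z_j=Z(\gamma_j)$. For $\min_j\gamma_j\le x\le\max_j\gamma_j$, put

$$\bar z(x)=\sum_j\theta_jZ(\min\{\gamma_j,x\}),\qquad\Phi(x)=f(\bar z(x))-\sum_j\theta_jf\big(Z(\min\{\gamma_j,x\})\big).$$

The function $\Phi$ is Lipschitz and vanishes at the left endpoint. By Steps 2 and 3, $\bar z(x)=(\bar\gamma,y)$ lies in $\Omega_x$ and has an optimal gain $h$ with $y\le\Pi_x(h)$.

Let $\Theta=\sum_{\gamma_j>x}\theta_j$. The smooth function $\psi(\bar\gamma-h;\cdot)$ touches $f$ from above at $\bar z(x)$. Thus, for almost every $x$, (16) gives

$$\Phi'(x)=\Theta\Big(\frac{2h+n'(x)}{y+h^2}-\frac2s\Big)=\frac{2\Theta\,(\Pi_x(h)-y)}{s\,(y+h^2)}\ge0.$$

Hence $\Phi\ge0$ at the right endpoint, which is (8). ∎

### D. Proof of Theorem 3

We drop the stars on $\mathbf q$ and $\lambda$. The first step is a standard rounding argument of Shapley–Folkman type [12].

Let $\delta_j^-\le\delta_j^+$ be the values in Theorem 2, with weights $1-\theta_j$ and $\theta_j$. Intersect $[0,1]^r$ with the hyperplane of weight vectors whose expected budget is $\varepsilon^p$. Every vertex of this polytope has at most one fractional coordinate. Write $\boldsymbol\theta$ as the mean of a random vertex, and draw $\boldsymbol\delta$ using the weights of that vertex. This preserves the law of each $\delta_j$, and $B=\sum_j\delta_j^p$ satisfies

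$$EB=\varepsilon^p,\qquad|B-\varepsilon^p|\le\gamma_1^p.\tag{21}$$

Setting the fractional coordinate to $\delta_j^-$ puts the error in the ball. It raises the right side of (2) by at most $\log(1+P\gamma_1^2)$. Before this change, the expectation of that side was at most $C^\star$ for every $\mathbf Q$. This proves part 1.

For part 2, all constants depend only on $a$ and $p$.

*Bounds on the multipliers.* Since $\gamma_j^p-\delta_j^p\le ph_j$, condition (12) gives $\sum_jEh_j\ge ar/p$. By (10) and $h_j\le1$, we have $\sum_jEh_j^2\le\nu(r+P)$. Hence

$$\nu\ge\frac{(a/p)^2}{1+1/a}.$$

The inequality $\log(1+t)\ge t/(1+t)$ now gives $C^\star\ge\nu P\ge r/A$.

An active mode has $q_j\le1/\nu$ and $\gamma_j^2\ge Eh_j^2\ge\nu$. Its minimizers satisfy $h_j>0$ and

$$\lambda p\delta_j^{p-1}\ge\frac{2q_jh_j}{1+q_jh_j^2},\quad\text{with equality if }\delta_j>0,\tag{22}$$

where $\delta_j^0=1$. Some mode has $q_j\ge a$ and takes a value $h_j\ge\sqrt\nu$. Thus (22) bounds $\lambda$ below by a positive constant.

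If an active mode has $\delta_j>h_j$, then $\delta_j\ge\sqrt\nu/2$, and (22) gives $h_j\ge\nu\lambda p\delta_j^{p-1}/2$. So $\delta_j/h_j=O(1)$ for all active modes. Multiplying (22) by $\delta_j$, summing and taking expectations gives $\lambda p\varepsilon^p=O(r)$, so $\lambda=O(1)$. Inactive modes have $\delta_j=0$.

*Rescaling the error.* By part 1 we may assume that $r$ is large. Let $\rho=\varepsilon/B^{1/p}$. Then $\rho\boldsymbol\delta$ lies in the ball, and (21) gives $\rho-1=O(1/r)$. Omit the modes with $\gamma_j=0$, and put $c_j=h_j^2/(1+q_jh_j^2)$.

Define $\chi(t)=\log t-1+1/t$ for $t\ge1$, and $\chi(t)=0$ otherwise. Then

$$\max_{x\ge0}\{\log(1+xg^2)-cx\}=\chi(g^2/c).$$

Since $Ec_j\le\nu$, (2) implies

$$C_d\le\nu P+E\sum_j\chi\Big(\frac{(\gamma_j-\rho\delta_j)^2}{c_j}\Big).\tag{23}$$

With $\rho$ replaced by one, the right side equals $C^\star$. By (22), the derivative of the $j$th summand at $\rho=1$ is $-\lambda p\delta_j^p$. The function $v\mapsto\chi(e^v)$ has a bounded, 1-Lipschitz derivative. Since $\delta_j/h_j=O(1)$, each summand has Taylor remainder $O(r^{-2})$. Therefore

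$$C_d\le C^\star-\lambda p\,E[(\rho-1)B]+O(1/r).$$

Finally, $E[(\rho-1)B]=\varepsilon\,EB^{1-1/p}-\varepsilon^p$. Expanding at $B=\varepsilon^p$ and using (21), the linear term has mean zero and the remainder is $O(1/r)$. This proves (13). ∎

### E. Proof of Theorem 5

*Part 1.* Rescale so that a rank-one matrix with singular value one lies on the boundary of $\mathcal E$. Let $\mathcal D\subset[0,1]^r$ be the set of nonnegative diagonals in $\mathcal E$. It is compact, symmetric, and closed under decreasing coordinates.

The norm is not a multiple of the spectral norm, so $\mathbf 1\notin\mathcal D$. Let $k<r$ be the largest number of ones in a vector of $\mathcal D$. Let $d<1$ be maximal with $(\mathbf 1_k,d,\mathbf 0)\in\mathcal D$, and put $g=1-d$.

Take $\gamma_1=1+\eta$, $\gamma_2=\dots=\gamma_{k+1}=1-\eta$, and all other singular values zero. Let $P=(x+k)/\eta^2$, where $x>0$ is fixed and $\eta\to0$.

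Use the powers $(x,1,\dots,1)/\eta^2$ on the first $k+1$ modes. We claim that

$$C_d\ge\log(xg^2/\eta^2)-o(1).\tag{24}$$

It suffices to consider nonnegative diagonal errors along a convergent sequence. In the limit, at least one of the first $k+1$ coordinates is below one.

- If two are below one, the rate is at least $\log\eta^{-4}-O(1)$.
- If only the first is, its limit is at most $d$, and this mode alone gives (24).
- If only a weak coordinate is, it contributes at least $\log(g^2/\eta^2)-o(1)$. The first mode contributes at least $\log(1+x)$, since its residual gain is at least $\eta$.

This proves (24).

To bound $C$, choose a fair random sign and put

$$\mathbf u=(1,\pm1)^T/\sqrt2,\qquad\mathbf v=(1,\mp1)^T/\sqrt2.$$

Use the error $\mathbf u\mathbf u^T+d\,\mathbf v\mathbf v^T$ on the first two modes, and cancel the other $k-1$ weak modes exactly. This error lies in $\mathcal E$. The channel that remains is the block

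$$g\,\mathbf v\mathbf v^T+\eta(\mathbf u\mathbf v^T+\mathbf v\mathbf u^T).$$

Its eigenvalues are $g+O(\eta^2)$ and $O(\eta^2)$, and its leading eigenvector is $\mathbf v+O(\eta)$. Moreover, $E\,\mathbf v\mathbf v^T=\mathbf I/2$. Suppose $\mathbf Q$ puts power $t$ on this block. Hadamard's inequality in the eigenbasis, followed by Jensen's inequality, bounds the expected rate by

$$R(t)=\log\big(1+(g^2/2+A\eta)t\big)+\log(1+A\eta^4t),$$

where $A$ depends only on $g$. Thus

$$C\le R(P)=\log\frac{(x+k)g^2}{2\eta^2}+o(1).$$

With (24), this gives $C_d-C\ge\log(2x/(x+k))-o(1)$. Choose $x$ large and then $\eta$ small.

*Part 2.* Pair each strong mode with a weak one, and let $P_0=(x+1)/\eta^2$. Use the error above, with $d=0$, on every pair. The total error has spectral norm one and nuclear norm $\ell$. Hadamard's inequality and the concavity of $R$ give $C\le\ell R(P_0)$, with $g=1$.

For diagonal errors, use the powers $x/\eta^2$ and $1/\eta^2$ in each pair. Write $t=1-\delta\in[0,1]$ and $\Lambda=\log\eta^{-2}$. A strong mode has rate at least

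$$\log x+2\log(1+t/\eta)\ge\log x+t\Lambda,$$

by concavity. A weak mode has rate at least $t\Lambda-o(1)$, uniformly in $t$. For $t\le3\eta$ this holds because $t\Lambda=o(1)$. For $t\ge3\eta$, the rate is at least the concave function $2\log((t-\eta)/\eta)$, and it suffices to check $t=3\eta$ and $t=1$.

The nuclear-norm constraint gives $\sum_jt_j\ge\ell$. Hence $C_d\ge\ell(\log x+\Lambda-o(1))$, and

$$C_d-C\ge\ell\Big(\log\frac{2x}{x+1}-o(1)\Big),$$

uniformly in $\ell$. Again choose $x$ large and then $\eta$ small. ∎
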